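# A short convergence proof for a monotone projection algorithm with convex cuts in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Bin Dehaish, Bakodah, Latif and Qin for common solutions of a fixed point problem, an equilibrium problem and a monotone inclusion. As in their theorem, the solution set is nonempty and bounded, and their parameter restrictions are kept. Their algorithm projects onto sets which they assert to be convex. We prove convergence whenever these sets are convex, and without this proviso for a half-space version of the algorithm. The proof rests on one chain of inequalities and uses neither weak convergence nor demiclosedness. The errors need only tend to zero. An example shows that the proviso cannot be dropped: the original sets can be nonconvex, and the iterates can diverge even though every nearest point exists and is unique.

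*Keywords:* Hilbert space, shrinking projection method, equilibrium problem, monotone operator, asymptotically strict pseudocontraction.

*2010 MSC:* 47H05, 47H09, 65J15.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_Kx$ for the point of $K$ nearest to $x$ when there is exactly one. This is so for every nonempty closed convex set $K$, and for such a set

$$\|P_Kx-\lambda\|^2\le\|x-\lambda\|^2-\|x-P_Kx\|^2,\quad\forall\lambda\in K.\tag{1.1}$$

A mapping $T:C\to C$, with fixed point set $\operatorname{Fix}(T)$, is an *asymptotically $\kappa$-strict pseudocontraction* if $\kappa\in[0,1)$ and there are numbers $k_n\ge1$ with $k_n\to1$ such that

$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\kappa\|(x-y)-(T^nx-T^ny)\|^2,\quad\forall x,y\in C,\ n\ge1.\tag{1.2}$$

This notion, due to Qihou [10], combines those of Goebel and Kirk [6] and of Browder and Petryshyn [4].

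A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Such a mapping is $1/\alpha$-Lipschitz. An operator $B:H\rightrightarrows H$ is *maximal monotone* if $f\in Bx$ holds exactly when $\langle f-g,x-y\rangle\ge0$ for all $y\in H$ and $g\in By$. For $r>0$, its resolvent $J_r=(I+rB)^{-1}$ is a nonexpansive mapping from $H$ into the domain $D(B)$; see [9].

For $F:C\times C\to\mathbb R$, put $EP(F)=\{x\in C:F(x,y)\ge0,\ \forall y\in C\}$. The usual conditions on $F$ are that, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Bin Dehaish, Bakodah, Latif and Qin [2, Theorem 2.1] approximate a point of $\operatorname{Fix}(T)\cap(A+B)^{-1}(0)\cap EP(F)$ by a version of the shrinking projection method of Takahashi, Takeuchi and Kubota [12]. Two points in their statement need attention.

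First, the resolvent is printed as $(I+r_nA)^{-1}$. Their proof shows that $(I+r_nB)^{-1}$ is meant.

Second, the metric projection is introduced in [2] only for closed convex sets, and the proof begins by asserting that the sets $C_n$ of the algorithm are convex. This assertion can fail. Theorem 2.1(i) below proves their theorem whenever its projections are defined in their sense, that is, whenever the $C_n$ are convex. If the projection is instead read as the nearest point of a possibly nonconvex set, the theorem is false, by Example 2.4. Theorem 2.1(ii) covers a modified algorithm whose sets are always convex.

Our proof establishes norm convergence first and identifies the limit afterwards. This order is known from Kimura and Takahashi [8] and from Qin, Cho and Kang [11]. The closest argument is that of Bauschke, Chen and Wang [1], whose Cauchy sequence step we repeat. Their abstract theorem treats cuts with no error tolerance and takes the identification of the limit as a hypothesis. We identify the limit by a squeeze argument of the kind Bruck and Reich [5] used for compositions of strongly nonexpansive mappings. The one-step estimates are standard, and so is Minty's convexity argument for $F$; see [3]. The uniform Lipschitz property of the powers of $T$, and cuts with a tolerance added to squared norms, appear in Kim and Xu [7].

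The simplification comes from applying the forward-backward estimate to the *error-free* point and then arranging all intermediate points in a single chain of distances. This chain shows that no solution is cut off, and it also forces every intermediate point to the same limit. It replaces the three separate error estimates leading to (2.5)–(2.7) of [2]. We need neither of the two lemmas of [2] in the convergence proof. We also need no weak subsequences, no estimate of $x_n-Tx_n$, and no proof that the solution set is closed or convex.

## 2. Main results

**Theorem 2.1.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $B$ be maximal monotone, and let $T:C\to C$ be an asymptotically $\kappa$-strict pseudocontraction with sequence $\{k_n\}$. Suppose that*

$$\Omega=\operatorname{Fix}(T)\cap(A+B)^{-1}(0)\cap EP(F)$$

*is nonempty and bounded. Let $\{e_n\}\subset H$ satisfy $\|e_n\|\to0$, let $s_n>0$, and assume*

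$$0\le\alpha_n\le a<1,\qquad\kappa\le\beta_n\le b<1,\qquad\liminf_{n\to\infty}s_n>0,\qquad0<r\le r_n\le r'<2\alpha.$$

*Let the sequences below satisfy*

$$\begin{cases}
x_1\in C,\quad C_1=C,\\
w_n=J_{r_n}(x_n-r_nAx_n+e_n),\\
z_n\in C,\quad F(z_n,z)+\frac1{s_n}\langle z-z_n,z_n-w_n\rangle\ge0,\quad\forall z\in C,\\
v_n=\beta_nz_n+(1-\beta_n)T^nz_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)v_n,\\
C_{n+1}=C_n\cap D_n,\quad x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}$$

*Put $\Theta_n=\sup_{q\in\Omega}\|x_n-q\|$ and $\varepsilon_n=(\sqrt{k_n}-1)\Theta_n+\sqrt{k_n}\|e_n\|$. Suppose that one of the following holds for all $n$:*

(i) *$D_n=\{\lambda\in H:\|y_n-\lambda\|\le\|x_n-\lambda\|+\varepsilon_n\}$, and $C_n$ is convex;*

(ii) *$D_n=\{\lambda\in H:\|y_n-\lambda\|^2\le\|x_n-\lambda\|^2+\varepsilon_n(2\Theta_n+\varepsilon_n)\}$.*

*Then $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

Rule (i) is the algorithm of [2]. The further assumptions $\sum\|e_n\|<\infty$ and $D(B)\subset C$ made there are not needed. The inequality in (ii) is affine in $\lambda$, so under either rule every $C_n$ is closed and convex.

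*Proof.* **Step 1: a chain of distances.** Fix $p\in\Omega$ and put $u_n=J_{r_n}(x_n-r_nAx_n)$. Then $\|w_n-u_n\|\le\|e_n\|$ and

$$\frac{x_n-u_n}{r_n}-Ax_n\in Bu_n.\tag{2.1}$$

Write $d=x_n-u_n$ and $g=Ax_n-Ap$. Since $-Ap\in Bp$, the monotonicity assumptions on $B$ and $A$ give

$$\langle d,u_n-p\rangle\ge r_n\langle g,x_n-p-d\rangle\ge r_n\big(\alpha\|g\|^2-\|g\|\|d\|\big)\ge-\frac{r'}{4\alpha}\|d\|^2.$$

Taking $z=p$ in the definition of $z_n$ and using (A2) gives

$$\langle w_n-z_n,z_n-p\rangle\ge-s_nF(z_n,p)\ge s_nF(p,z_n)\ge0.$$

Expanding $\|x_n-p\|^2$ and $\|w_n-p\|^2$, we obtain

$$\begin{aligned}
\Big(1-\frac{r'}{2\alpha}\Big)\|x_n-u_n\|^2&\le\|x_n-p\|^2-\|u_n-p\|^2,\\
\|w_n-z_n\|^2&\le\|w_n-p\|^2-\|z_n-p\|^2.
\end{aligned}\tag{2.2}$$

By (1.2) and $\kappa\le\beta_n$,

$$\|v_n-p\|^2=\beta_n\|z_n-p\|^2+(1-\beta_n)\big(\|T^nz_n-p\|^2-\beta_n\|z_n-T^nz_n\|^2\big)\le k_n\|z_n-p\|^2.$$

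Therefore

$$\frac{\|v_n-p\|}{\sqrt{k_n}}\le\|z_n-p\|\le\|w_n-p\|\le\|u_n-p\|+\|e_n\|\le\|x_n-p\|+\|e_n\|.\tag{2.3}$$

In particular $v_n$, and hence $y_n$, lies within distance $\|x_n-p\|+\varepsilon_n$ of $p$. So $p\in D_n$ under rule (i), and by squaring also under rule (ii). Thus $\Omega\subset C_n$ for all $n$.

**Step 2: all the sequences have one limit.** By (1.1),

$$\|x_n-\lambda\|^2\le\|x_1-\lambda\|^2-\|x_1-x_n\|^2,\quad\forall\lambda\in C_n.\tag{2.4}$$

The choice $\lambda=p$ shows that $\|x_1-x_n\|$ is bounded. The choice $\lambda=x_m$, $m\ge n$, shows that it is nondecreasing, and then that $\{x_n\}$ is Cauchy. Let $x\in C$ be the limit.

Now $\{\Theta_n\}$ is bounded and $\varepsilon_n\to0$, so $x_{n+1}\in D_n$ gives $y_n\to x$. Since $\alpha_n\le a<1$, also $v_n\to x$.

Both ends of (2.3) therefore tend to $\|x-p\|$, and so does every term between them. Hence the right-hand sides of (2.2) tend to zero. It follows in turn that $u_n\to x$, $w_n\to x$ and $z_n\to x$. Since $v_n\to x$ and $\beta_n\le b<1$, also $T^nz_n\to x$.

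**Step 3: the limit is $P_\Omega x_1$.** Taking square roots in (1.2) gives, for $y,z\in C$,

$$(1-\sqrt\kappa)\|T^ny-T^nz\|\le(\sqrt{k_n}+\sqrt\kappa)\|y-z\|.$$

So $T$ is continuous and $T^nx-T^nz_n\to0$. Thus $T^nx\to x$, and $Tx=\lim T^{n+1}x=x$.

The left side of (2.1) tends to $-Ax$, while $u_n\to x$. The graph of $B$ is closed by the definition of maximal monotonicity, so $-Ax\in Bx$.

For $z\in C$, (A2) gives $F(z,z_n)\le s_n^{-1}\langle z-z_n,z_n-w_n\rangle\to0$. By (A4), $F(z,x)\le0$ for all $z\in C$. Applying this to $\zeta=tz+(1-t)x$ with $0<t<1$, we get

$$0=F(\zeta,\zeta)\le tF(\zeta,z)+(1-t)F(\zeta,x)\le tF(\zeta,z).$$

Divide by $t$ and let $t\downarrow0$. Then (A3) gives $F(x,z)\ge0$.

Hence $x\in\Omega$. Letting $n\to\infty$ in (2.4) yields $\|x_1-x\|^2+\|x-p\|^2\le\|x_1-p\|^2$ for every $p\in\Omega$. So $x$ is the unique point of $\Omega$ nearest to $x_1$. □

The three special cases considered in [2] follow.

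**Corollary 2.2.** *Under the assumptions of Theorem 2.1, with rule (i) and convex sets $C_n$ or with rule (ii), $\{x_n\}$ converges strongly to $P_\Omega x_1$ in each of the following cases.*

(a) *$\Omega=(A+B)^{-1}(0)\cap EP(F)$, $v_n=z_n$ and $\varepsilon_n=\|e_n\|$. Under rule (i), $\Omega$ may be unbounded.*

(b) *$\Omega=\operatorname{Fix}(T)\cap(A+B)^{-1}(0)$, $D(B)\subset C$ and $z_n=w_n$.*

(c) *$\Omega=\operatorname{Fix}(T)\cap EP(F)$ and $w_n=x_n+e_n$.*

*Proof.* For (a), take $T=I$ and $k_n=1$. Under rule (i), $\Theta_n$ is then needed neither in the algorithm nor in the proof. For (b), take $F=0$. For (c), take $A=B=0$. □

**Remark 2.3.** Under rule (ii) the process can always be carried out. By Blum and Oettli [3], conditions (A1)–(A4) imply that for each $s>0$ and $w\in H$ some $\bar z\in C$ satisfies $F(\bar z,z)+s^{-1}\langle z-\bar z,\bar z-w\rangle\ge0$ for all $z\in C$. This supplies $z_n$. Step 1 then shows that the closed convex set $C_{n+1}$ contains $\Omega$, so $x_{n+1}$ exists. The two rules agree when $\varepsilon_n=0$.

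The last result is independent of the proof above. It shows that convexity cannot be removed from rule (i).

**Example 2.4.** *There are data satisfying all the hypotheses of [2, Theorem 2.1], with only one nonzero error, such that every $C_n$ has a unique point $x_n$ nearest to $x_1$, but $\{x_n\}$ has no norm-convergent subsequence.*

*Proof.* Let $H=\mathbb R\times\ell^2$, let $\{f_j\}$ be the standard basis of $\ell^2$, and put $t_j=\sqrt{8+1/j}$. The set

$$C=\Big\{(\xi,\eta)\in H:\ \eta_j\ge0\text{ for all }j,\ \ \sum_j\eta_j/t_j\le1\Big\}$$

is closed and convex. Its points satisfy $\eta_j\le t_j$ and

$$\|\eta\|^2=\sum_j\frac{\eta_j}{t_j}\,t_j\eta_j\le\max_jt_j\eta_j\le9.\tag{2.5}$$

The maximum exists because $0\le t_j\eta_j\to0$.

Take $T=I$, $F=0$ and $A=0$, and define $B$ by $D(B)=\{0\}$ and $B0=H$. Take $\kappa=0$, $k_n=r_n=s_n=\alpha=1$ and $\beta_n=1/2$. Then $\Omega=\{0\}$, $w_n=z_n=v_n=0$, $y_n=\alpha_nx_n$ and $\varepsilon_n=\|e_n\|$. Choose

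$$x_1=(14,0),\qquad\alpha_1=\tfrac17,\quad\alpha_2=\tfrac12,\quad\alpha_n=\tfrac45\ \ (n\ge3),\qquad\|e_2\|=2,\quad e_n=0\ \ (n\ne2).$$

For $n\ne2$, the cut in rule (i) is

$$D_n=\Big\{\lambda:\langle\lambda,x_n\rangle\le\frac{1+\alpha_n}2\|x_n\|^2\Big\}.$$

Hence $C_2=\{(\xi,\eta)\in C:\xi\le8\}$, $x_2=(8,0)$ and $y_2=(4,0)$.

After squaring, the inequality defining $D_2$ reads $2\xi-13\le\sqrt{(\xi-8)^2+\|\eta\|^2}$. This is equivalent to $\xi\le h(\|\eta\|)$, where $h(t)=6+\sqrt{1+t^2/3}$. The function $h$ increases strictly from $7$ to $8$ on $[0,3]$, so

$$C_3=\{(\xi,\eta)\in C:\xi\le h(\|\eta\|)\}.$$

This set contains $(7,0)$ and $(8,3f_1)$ but not their midpoint. Note also that

$$\varphi(t):=(14-h(t))^2+t^2=45+4(8-h(t))^2$$

is strictly decreasing on $[0,3]$.

Put $q_j=(h(t_j),t_jf_j)\in C_3$. Since $7.9<h(t_j)\le8$, we have $70<\|q_j\|^2\le73$. We claim that $q_j$ is the unique point of $C_{j+2}$ nearest to $x_1$. Assume this for all smaller indices. Then

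$$C_{j+2}=\{\lambda\in C_3:\langle\lambda,q_i\rangle\le0.9\|q_i\|^2\text{ for all }i<j\}.$$

For $i<j$ we have $\langle q_j,q_i\rangle\le h(t_i)^2\le0.9\|q_i\|^2$, because $h(t_i)^2\le64<9t_i^2$. So $q_j\in C_{j+2}$.

Suppose that $\lambda=(\xi,\eta)\in C_{j+2}$ is at least as close to $x_1$ as $q_j$ is. Then

$$\varphi(\|\eta\|)\le(14-\xi)^2+\|\eta\|^2\le\varphi(t_j).$$

This gives $\|\eta\|\ge t_j$, and then $\xi\ge h(t_j)$. By (2.5), some index $i$ satisfies $t_i^2\ge t_i\eta_i\ge t_j^2$, so $i\le j$. If $i<j$, then

$$\langle\lambda,q_i\rangle=\xi h(t_i)+t_i\eta_i\ge\|q_j\|^2>70>0.9\|q_i\|^2,$$

contradicting $\lambda\in C_{j+2}$. Hence $i=j$ and $\eta_j=t_j$. The definition of $C$ forces $\eta=t_jf_j$, and then $\xi=h(t_j)$. Thus $\lambda=q_j$, which proves the claim.

Consequently $x_{j+2}=q_j$ for all $j\ge1$, and $\|x_m-x_n\|>4$ for all distinct $m,n\ge3$. □
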